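# Model Averaging under Misspecification: Only the Bayesian Temperature Can Learn It

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is wrong, an average of its members can predict better than any one of them. Posteriors that minimize a first-order PAC-Bayes bound, namely the Bayesian posterior and its warm and cold versions, are usually thought to miss this gain. We determine exactly when one of them, with a single prior, converges to the best model average for every admissible data distribution. The answer is discontinuous in the temperature. At every temperature other than one, it is possible if and only if the total variation closure of the model is convex, that is, if and only if averaging never helps. At temperature one, it is possible if and only if the *weak* closure of the model is convex. This second condition holds for neural network regression of unbounded width with a wrong noise level. In that example, exact Bayesian inference can recover the whole gain from averaging, no tempered posterior can always do so, and the second-order Jensen bound recovers none of it.

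## 1 Introduction

Masegosa [1] gave a simple account of why Bayesian predictions suffer under misspecification. The Bayesian posterior minimizes a PAC-Bayes bound on the average log-loss of single models, whereas the quantity of interest is the log-loss of their average. In regular parametric models the posterior collapses onto the best single model, and the gain from averaging is lost. He concluded that Bayesian methods are suboptimal for prediction unless the model is correct, and proposed adding a diversity term to the bound.

The collapse depends on regularity conditions that large model classes need not satisfy. The first-order bound also has two free ingredients, the prior and a constant $c$ that acts as an inverse temperature. So we ask: *for which models and which $c$ can minimizing the first-order bound, with no diversity term, learn the best model average?*

**Contributions:** We answer this question for every $c>0$ and every model satisfying an envelope condition (Theorem 1).

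- For $c\neq1$, if averaging ever helps, then every prior fails by a fixed amount on some mixture of three models (Theorem 2).
- For $c=1$, the best achievable limit of the expected cross-entropy is its minimum over the weak closure of the model. One prior attains this limit for all admissible data distributions, and no prior beats it along any subsequence of sample sizes (Theorem 3).

We then apply these results to the regression problem of [1].

## 2 Relevant prior work

The second-order bounds of [1] were followed by other diversity terms [2], multi-sample bounds [3] and predictively oriented posteriors [4]. These works change the objective. We keep the first-order objective and ask what it can achieve.

Concentration around the best single model is studied in [5, 6, 7]. Grünwald and Langford [8] showed that it can fail. Grünwald and van Ommen [9] showed that the Bayesian predictive can have smaller log-loss than every member of a non-convex model. They call this hypercompression, and use tempering to restore concentration. These two works are the closest to ours. They do not determine how far hypercompression can go, or whether it can reach the best model average.

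When the posterior concentrates, the temperature has little effect on prediction [10]. Theorem 1 shows that it is decisive when concentration would be harmful. Ryabko [11, 12] asks what the best prior can do in sequence prediction. His benchmarks are the minimax loss within the model and the best single member, and his losses are averaged over time.

Our proofs borrow several ideas.

- Mixtures of oscillating densities imitate their weak limit in the inconsistency example of Barron, Schervish and Wasserman [13]; see also [14].
- Covering by convex sets in the weak topology goes back to Schwartz [15], and the projection inequality (8) below is due to Li [16].
- Lemma 1 extends the familiar comparison of leave-one-out and training losses (see [17]).
- Theorem 2 uses thermodynamic integration [18] and the perturbation formula for Poisson processes [19].

## 3 Background

All densities are taken with respect to a probability measure $\mu$ on $\mathcal X$. We assume $L^2(\mu)$ is separable, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for its norm and inner product. Integrals with no stated measure are against $\mu$. The model is $\mathcal M=\{p_\theta:\theta\in\Theta\}$, with $p_\theta(x)$ jointly measurable. The sample $D_n=(x_1,\dots,x_n)$ is i.i.d. with density $\nu$.

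**Assumption 1.** There are measurable functions with $0<a\le p_\theta\le b$ for all $\theta$, and $\Lambda=b/a$ satisfies $b\Lambda\in L^2(\mu)$.

**Assumption 2.** The density $\nu$ is *admissible*: $\nu\Lambda\in L^2(\mu)$ and $\mathbb E_\nu|\ln b|<\infty$.

Let $\mathcal Q$ be the set of all densities between $a$ and $b$. Each of them is admissible. For $q\in\mathcal Q$ and a distribution $\rho$ on $\Theta$, put
$$L(q)=\mathbb E_\nu[-\ln q],\qquad \hat L(q,D_n)=-\frac1n\sum_{i=1}^n\ln q(x_i),\qquad p_\rho=\mathbb E_\rho[p_\theta],\qquad CE(\rho)=L(p_\rho).$$
Any two values of $L$ on $\mathcal Q$ differ by at most $\mathbb E_\nu\ln\Lambda<\infty$.

### 3.1 Three closures of a model

The set $\mathcal Q$ is closed, bounded and convex in $L^2(\mu)$, so it is weakly compact and weakly metrizable. On $\mathcal Q$, norm convergence is convergence in total variation, and weak convergence is convergence of the probability of every measurable event.

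Let $\mathcal M_s$, $\mathcal M_w$ and $\mathcal K$ be the norm closure, the weak closure and the closed convex hull of $\mathcal M$. Then $\mathcal M_s\subseteq\mathcal M_w\subseteq\mathcal K$. The function $L$ is convex, and norm-continuous by dominated convergence, hence weakly lower semicontinuous. The three sets therefore give three benchmarks:
$$CE^\star=\inf_\rho CE(\rho)=\min_{\mathcal K}L\quad\le\quad L_w=\min_{\mathcal M_w}L\quad\le\quad L_s=\inf_\theta L(p_\theta).$$

The gain from averaging is $L_s-CE^\star$. It vanishes for all admissible $\nu$ if and only if $\mathcal M_s$ is convex. Indeed, Pinsker's inequality makes it positive for every $\nu\in\mathcal K\setminus\mathcal M_s$.

### 3.2 First-order PAC-Bayes posteriors

Up to terms that do not involve $\rho$, the first-order bound ([20]; Theorem 1 of [1]) is
$$\mathbb E_\rho[\hat L(p_\theta,D_n)]+\frac{KL(\rho,\pi)}{cn}.$$
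Its minimizer is
$$\rho_n^c(d\theta)=\frac1{Z_n}\prod_{i=1}^np_\theta(x_i)^c\,\pi(d\theta),$$
where $Z_n$ normalizes. The Bayesian posterior is $\rho_n^1$. We call a prior $\pi$ **$c$-optimal** if $\mathbb E[CE(\rho^c_n)]\to CE^\star$ for every admissible $\nu$.

## 4 When a first-order posterior is optimal for generalization

**Theorem 1.** *Under Assumption 1:*

*(a) for $c\ne1$, a $c$-optimal prior exists if and only if $\mathcal M_s$ is convex;*

*(b) a $1$-optimal prior exists if and only if $\mathcal M_w$ is convex.*

[Full proof in Appendix A.4.]

If $\mathcal M_s$ is convex, then it equals $\mathcal M_w$. So models fall into three classes.

| Model | Can averaging help? | Values of $c$ with an optimal prior |
|---|---|---|
| $\mathcal M_s$ convex | no | all |
| $\mathcal M_w$ convex, $\mathcal M_s$ not convex | yes | only $c=1$ |
| $\mathcal M_w$ not convex | yes | none |

For a norm-compact model the two closures agree and the middle row is empty, which is the situation described in [1]. Section 7 shows that universal function classes lead to the middle row.

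## 5 Tempered posteriors are suboptimal

**Theorem 2.** *Let $c\neq1$ and suppose that $\mathcal M_s$ is not convex. There are three members of $\mathcal M$ and a constant $\varepsilon_0>0$ such that, for every prior, some mixture $\nu$ of these three satisfies*
$$\limsup_{n\to\infty}\mathbb E[CE(\rho_n^c)]\ge CE^\star+\varepsilon_0 .$$

*Proof sketch.* Adding an observation $x$ changes $\ln Z_n$ by
$$\ln\mathbb E_\rho[p_\theta(x)^c]=c\ln p_\rho(x)\pm J_\rho(x),\tag{1}$$
where $\rho$ is the current posterior, the sign is that of $c-1$, and $J_\rho\geq 0$. The Jensen gap $J_\rho$ measures the diversity of $\rho$.

We move the intensity of a Poisson sample around a closed loop, so the changes in $\mathbb E\ln Z$ sum to zero. If the predictions are accurate, the first term of (1) also sums to zero, and hence so does the second.

The loop first adds data from a mixture, where accuracy requires diversity. It then swamps them with data from a nearly extreme model, where accuracy rules diversity out. Finally it removes all the data. The diversity accumulated on the first leg is never cancelled, which is a contradiction. Full proof in Appendix A.1. ∎

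At $c=1$ the gap in (1) is zero for every $\rho$, and the obstruction disappears.

## 6 What the Bayesian posterior can learn

The next lemma bounds the test loss of Bayesian model averaging from *below*, without reference to the prior.

**Lemma 1.** *Let $\Theta_1,\dots,\Theta_K$ be a measurable partition of $\Theta$. Let $\mathcal C_k\subseteq\mathcal Q$ be a nonempty closed convex set containing $\{p_\theta:\theta\in\Theta_k\}$, and let $q_k$ minimize $L$ on $\mathcal C_k$. For every prior and every $n$,*
$$\mathbb E[CE(\rho_n^1)]\ge\mathbb E\Big[\min_k\hat L(q_k,D_{n+1})\Big].$$

[Full proof in Appendix A.2.]

So, in expectation, mixing across the cells gains no more than the overfitting of $K$ fixed densities.

**Theorem 3.** *(a) For every admissible $\nu$ and every prior, even one that depends on $n$,*
$$\liminf_{n\to\infty}\mathbb E[CE(\rho_n^1)]\ge L_w .$$
*(b) There is one countably supported prior such that $\mathbb E|CE(\rho_n^1)-L_w|\to0$ for every admissible $\nu$.*

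*Proof sketch.* For (a), cover $\mathcal M_w$ by finitely many convex weak neighbourhoods and apply Lemma 1.

For (b), approach each point $q$ of a dense subset of $\mathcal M_w$ by models whose deviations from $q$ are nearly orthogonal. A very large block of such models acts in Bayes' rule like the single density $q$, until the sample is large enough to distinguish its members. We choose the weights so that, at every $n$, the blocks being distinguished have negligible prior mass compared with those still intact. Full proof in Appendix A.3. ∎

## 7 Application to neural networks

Let $x=(z,y)$, and let $\mu$ be a product measure under which $z$ is uniform on $[0,1]^d$. Let $p_f(x)=g(y|f(z))$, where the likelihood $g(y|u)$ is continuous in $u\in[-B,B]$ and lies between envelopes as in Assumption 1.

Call a class of functions $f$ *universal* if it is dense, for convergence in measure, among measurable functions into $[-B,B]$. One example is the class of one-hidden-layer tanh networks of arbitrary width, with output clipped to $[-B,B]$ [21].

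**Corollary 1.** *For a universal class, a $1$-optimal prior exists. If the family $\{g(\cdot|u):|u|\le B\}$ is not convex, no $c$-optimal prior exists for any $c\ne1$.*

[Full proof in Appendix A.5.]

Now take the model $y\sim\mathcal N(f(z),1)$. Let the data have uniform $z$ and $y\sim\mathcal N(f_0(z),\sigma^2)$, with $f_0$ bounded and $\sigma^2>1$. Both assumptions hold with a Cauchy reference measure for $y$, because $\Lambda\le e^{2B|y|+B^2/2}$. The likelihood family is not convex, so both parts of Corollary 1 apply.

We compare with the second-order oracle bound of [1, Theorem 2]:
$$CE(\rho)\le\mathbb E_\rho[L(p_\theta)]-\mathbb V(\rho),\qquad \mathbb V(\rho)=\mathbb E_\nu\Big[\frac{\mathrm{Var}_\rho\, p_\theta(x)}{2\sup_\theta p_\theta(x)^2}\Big].\tag{2}$$

**Lemma 2.** *In this example, with a universal class and $B$ large enough, every minimizing sequence for the bound (2) has $CE(\rho)\to L_s$. Moreover, $L_s-CE^\star\to\frac12(\sigma^2-1-\ln\sigma^2)$ as $B\to\infty$.*

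[Full proof in Appendix A.6.]

For the value $\sigma^2=10$ used in [1], the gain is about 3.35 nats per observation. Bayes with the prior of Theorem 3 obtains all of it, and minimizing (2) obtains none. This does not conflict with the experiments of [1]. They fix the width, and they replace the supremum in (2) by a maximum over sampled parameters.

## 8 Discussion

Misspecification alone does not make Bayesian model averaging suboptimal. What matters is whether weak limits of single models fill the convex hull. When they do, and averaging is useful, no other temperature can replace $c=1$. Tempering may still be right for identifying the best single model, as in [9].

Our results concern exact posteriors. The prior of Theorem 3 has extremely heavy tails, and we give no rate or algorithm for it. Theorem 2 keeps the prior and $c$ fixed as $n$ grows, and it does not exclude a prior tailored to one $\nu$. Lemma 2 concerns the bound (2) only, and not its tighter variant or its finite-sample minimizers.

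## A Proofs

### A.1 Proof of Theorem 2

Define $J_\rho$ by (1), so that $0\le J_\rho\le c\ln\Lambda$. Put
$$\mathrm{var}(\rho)=\mathbb E_\rho\|p_\theta-p_\rho\|^2=\mathbb E_\rho\|p_\theta\|^2-\|p_\rho\|^2 .$$
We use two facts about sequences.

**(F1)** If $q_i,q_i'\in\mathcal Q$ and $KL(q_i,q_i')\to0$, then $\|q_i-q_i'\|\to0$ and $\int b\,|\ln q_i-\ln q_i'|\to0$.

This follows from Pinsker's inequality and dominated convergence, since $|q_i-q_i'|\le b$ and $|\ln q_i-\ln q'_i|\le\min(|q_i-q_i'|/a,\ \ln\Lambda)$.

**(F2)** The statements $\mathrm{var}(\rho_i)\to0$, $\int aJ_{\rho_i}\to0$ and $\int bJ_{\rho_i}\to0$ are equivalent.

To see this, expand $t\mapsto t^c$ to second order about $p_\rho(x)$. On $[a(x),b(x)]$ its second derivative has the sign of $c-1$ and is bounded away from zero and infinity. Also, $\ln$ is bi-Lipschitz on $[a(x)^c,b(x)^c]$. So $J_\rho(x)$ lies between two positive multiples of $\mathrm{Var}_\rho\,p_\theta(x)$, with factors depending only on $x$ and $c$. By dominated convergence, each of the three statements is equivalent to $J_{\rho_i}\to0$ in measure.

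**Step 1: constants, chosen before the prior.** Since $\mathcal M_s$ is not convex, the midpoint $\nu_1$ of some two members of $\mathcal M$ lies outside $\mathcal M_s$. There is $\gamma>0$ with
$$KL(\nu_1,p_\rho)+\int\nu_1J_\rho\ge\gamma\qquad\text{for all }\rho.\tag{3}$$
Otherwise, (F1) and (F2) would give a sequence along which $\mathbb E_\rho\|p_\theta-\nu_1\|^2=\mathrm{var}(\rho)+\|p_\rho-\nu_1\|^2\to0$.

By dominated convergence, choose $C\ge1$ with
$$c\int(b-Ca)_+\ln\Lambda\le\gamma/4.\tag{4}$$

By (F2), choose $\eta>0$ such that $\mathrm{var}(\rho)\le2\eta$ implies $C\int bJ_\rho\le\gamma/4$. Choose $\nu_0\in\mathcal M$ with $\|\nu_0\|^2\ge\sup_\theta\|p_\theta\|^2-\eta$.

If $KL(\nu_0,p_\rho)$ is small enough, (F1) gives $\|p_\rho\|^2\ge\|\nu_0\|^2-\eta$, and so $\mathrm{var}(\rho)\le2\eta$. Since $\int bJ_\rho$ is bounded uniformly in $\rho$, there is $M<\infty$ with
$$C\int\nu_0J_\rho\le\gamma/4+M\,KL(\nu_0,p_\rho)\qquad\text{for all }\rho.\tag{5}$$
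By (F1) and boundedness again, we may enlarge $M$ so that
$$3cC\int b\,|\ln q-\ln q'|\le\gamma/4+M\,KL(q,q')\qquad\text{for all }q,q'\in\mathcal Q.\tag{6}$$

Now fix a prior. For $\nu$ on the segment $[\nu_0,\nu_1]\subseteq\mathcal K$ we have $CE(\rho)-CE^\star=KL(\nu,p_\rho)$. Let
$$\varepsilon=\sup_{\nu\in[\nu_0,\nu_1]}\ \limsup_n\ \mathbb E\,KL(\nu,p_{\rho_n^c}).$$
It suffices to show that $\varepsilon\ge\gamma/(4+8M)$, and then to take any smaller $\varepsilon_0>0$.

**Step 2: a closed loop.** Consider the loop of intensities with the three legs
$$\lambda_t=t\nu_1,\qquad\lambda_t=(1-t)\nu_1+tC\nu_0,\qquad\lambda_t=(1-t)C\nu_0\qquad(0\le t\le1).$$
Write $\oint$ for the sum of the three integrals over $t$. Put $|\lambda|=\int\lambda$ and $\bar\lambda=\lambda/|\lambda|$. For $0<t<1$ we have $\bar\lambda_t\in[\nu_0,\nu_1]$ and $|\dot\lambda_t(x)|\le Cb(x)$.

Under $\mathbb E_\lambda$, the sample has a Poisson$(|\lambda|)$ number of i.i.d. points from $\bar\lambda$. Let $\rho$ be its posterior at inverse temperature $c$, and $Z$ its normalizer. Then
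$$\mathbb E_\lambda\ln Z=e^{-|\lambda|}\sum_{m\ge0}\frac1{m!}\int\ln Z_m(x_1,\dots,x_m)\prod_{i\le m}\lambda(x_i)\,d\mu^m .$$
We have $|\ln Z_m|\le c\sum_i(|\ln a|+|\ln b|)(x_i)$, and $b(|\ln a|+|\ln b|)$ is integrable. So the series can be differentiated term by term along each leg. The symmetry of $Z_m$ gives
$$\frac{d}{dt}\mathbb E_{n\lambda_t}\ln Z=n\int\dot\lambda_t\ \mathbb E_{n\lambda_t}\big[\ln\mathbb E_\rho\, p_\theta^c\big].$$
Direct differentiation also gives
$$\frac d{dt}\int\lambda_t\ln\bar\lambda_t=\int\dot\lambda_t\ln\bar\lambda_t .$$
Both derivatives integrate to zero around the loop. Substituting (1), we obtain, for either sign of $c-1$,
$$\oint\int\dot\lambda_t\ \mathbb E_{n\lambda_t}[J_\rho]\ \le\ cC\oint\mathbb E_{n\lambda_t}\int b\,|\ln p_\rho-\ln\bar\lambda_t| .\tag{7}$$

**Step 3: comparing the two sides.** For fixed $t\in(0,1)$, the sample size tends to infinity in probability as $n\to\infty$. Also, $KL$ is bounded on $\mathcal Q\times\mathcal Q$. By the reverse Fatou lemma, each leg satisfies
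$$\limsup_n\int_0^1\mathbb E_{n\lambda_t}KL(\bar\lambda_t,p_\rho)\,dt\le\varepsilon .$$

By (6), the right side of (7) is at most $\gamma/4+M\varepsilon+o(1)$. On the left side:

- the first leg contributes at least $\gamma-\varepsilon-o(1)$, by (3);
- the second contributes at least $-\gamma/4$, by (4) and $C\nu_0-\nu_1\ge-(b-Ca)_+$;
- the third contributes at least $-\gamma/4-M\varepsilon-o(1)$, by (5).

Hence $\gamma/2-(1+M)\varepsilon\le\gamma/4+M\varepsilon$, which is $\varepsilon\ge\gamma/(4+8M)$. ∎

### A.2 Proof of Lemma 1

Let $p\in\mathcal C_k$ and $0<t\le1$. The optimality of $q_k$ gives $t^{-1}\mathbb E_\nu\ln(1+t(p/q_k-1))\le0$. Monotone convergence as $t\downarrow0$ yields
$$\mathbb E_\nu[p/q_k]\le1.\tag{8}$$

Write $Z_m(A)=\int_A\prod_{i\le m}p_\theta(x_i)\,\pi(d\theta)$ and $w_k=Z_{n+1}(\Theta_k)/Z_{n+1}$. By (8), the conditional expectation of $\sum_kZ_{n+1}(\Theta_k)/q_k(x_{n+1})$ given $D_n$ is at most $Z_n$. Applying Jensen's inequality twice,
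$$\mathbb E\ln Z_n\ \ge\ \mathbb E\ln Z_{n+1}+\mathbb E\ln\sum_k\frac{w_k}{q_k(x_{n+1})}\ \ge\ \mathbb E\ln Z_{n+1}-\mathbb E\sum_kw_k\ln q_k(x_{n+1}).$$

The weights $w_k$ are symmetric in all $n+1$ observations. So, inside the last expectation, $-\ln q_k(x_{n+1})$ can be replaced by $\hat L(q_k,D_{n+1})$. The result follows because $\mathbb E[CE(\rho_n^1)]=\mathbb E\ln Z_n-\mathbb E\ln Z_{n+1}$ and $\sum_k w_k=1$. ∎

### A.3 Proof of Theorem 3

**(a)** Fix $\varepsilon>0$. The set $\{q\in\mathcal Q:L(q)>L_w-\varepsilon\}$ is weakly open in $\mathcal Q$. So, around each $q\in\mathcal M_w$, it contains a closed convex neighbourhood of the form
$$\{q'\in\mathcal Q:|\langle q'-q,h_i\rangle|\le\delta,\ i\le m\}.$$
By compactness, finitely many of these sets, $\mathcal C_1,\dots,\mathcal C_K$, cover $\mathcal M_w$. Assign each $\theta$ to the first set that contains $p_\theta$. This partition is measurable by Fubini's theorem. Lemma 1 gives
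$$\mathbb E[CE(\rho_n^1)]\ge L_w-\varepsilon-\sum_{k\le K}\mathbb E|\hat L(q_k,D_{n+1})-L(q_k)| .$$
The sum does not involve the prior, and it tends to zero by the law of large numbers.

**(b) Step 1: the prior.** Let $q_1,q_2,\dots$ now be norm-dense in $\mathcal M_w$. For each $k$, choose models $p_{kj}\to q_k$ weakly as $j\to\infty$. Put
$$v_k=q_k/b,\qquad u_{kj}=(p_{kj}-q_k)/b .$$
Then $|u_{kj}|\le1$. Also $u_{kj}\to0$ weakly, because the functions $bh$ with $h$ bounded are dense in $L^2(\mu)$. Passing to a subsequence, we may assume that
$$|\langle u_{kj},v_k\rangle|\le4^{-j},\qquad|\langle u_{kj},u_{ki}\rangle|\le4^{-j}\quad(i<j).\tag{9}$$
The Gram matrix of $(u_{kj})_j$ then has absolute row sums at most 2. Therefore
$$\sum_j\langle u_{kj},h\rangle^2\le2\|h\|^2\qquad\text{for all }h\in L^2(\mu).\tag{10}$$

Let $N_0=1$, $N_{l+1}=2^{N_l^2}$ and $T_k(l)=k^2/(k^2+l)$. For $k\ge1$ and $l\ge0$, spread the mass $2^{-k}(T_k(l)-T_k(l+1))$ uniformly over the block of labels
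$$\{(k,j):N_l\le j<N_{l+1}\}.$$
This block has at least $N_l$ elements. The masses sum to one and define the prior, with label $(k,j)$ standing for $p_{kj}$.

**Step 2: a partition of the labels.** Fix an admissible $\nu$ and put $H=\|\nu\Lambda\|\ge1$. Note that $\|\nu/v_k\|\le H$ and $\mathbb E_\nu\Lambda\le H$.

For $n\ge2$, define $l$ by $N_l\le n<N_{l+1}$, and let $R=N_{l+2}\ge2^{n^2}$. For $k\le n^2$, set
$$A_k=\{(k,j):j\ge R\},\qquad G_k=\{(k,j):N_l\le j<R,\ \mathbb E_\nu[p_{kj}/q_k]\le1+1/n\}.$$
Let $S$ contain all other labels with $k\le n^2$.

Since $\mathbb E_\nu[p_{kj}/q_k]-1=\langle u_{kj},\nu/v_k\rangle$, inequality (10) gives $|S|\le n^2(n+2H^2n^2)$. None of these sets depends on the sample. By construction,
$$\pi(A_k)=2^{-k}T_k(l+2)\ge\frac{2^{-k}}{n+3},\qquad\frac{\pi(G_k)}{\pi(A_k)}\le\frac2{k^2+l}.\tag{11}$$

**Step 3: $A_k$ acts like $q_k$.** Let $\omega_j\le1/R$ be the prior weights conditional on $A_k$. For $m\in\{n,n+1\}$, put
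$$W_{k,m}=\sum_{j\ge R}\omega_j\prod_{i\le m}\frac{p_{kj}(x_i)}{q_k(x_i)},\qquad e_j=(v_k+u_{kj})^{\otimes m}-v_k^{\otimes m}.$$
We have $\|e_j\|\le1$. For $i\ne j$, dropping the index $k$,
$$\langle e_i,e_j\rangle=\langle v+u_i,v+u_j\rangle^m-\langle v+u_i,v\rangle^m-\langle v,v+u_j\rangle^m+\langle v,v\rangle^m .$$
All four inner products lie in $[0,1]$, so (9) gives $|\langle e_i,e_j\rangle|\le3m4^{-R}\le1/R$. Thus $\|\sum_j\omega_je_j\|^2\le2/R$. By Cauchy–Schwarz,
$$\mathbb E|W_{k,m}-1|=\int\Big|\sum_j\omega_je_j\Big|\,(\nu/v_k)^{\otimes m}\,d\mu^m\le2H^{n+1}2^{-n^2/2}.$$

By Markov's inequality and a union bound, with probability tending to one,
$$|W_{k,n}-1|+\mathbb E\big[\,|W_{k,n+1}-1|\ \big|\ D_n\big]\le1/n\qquad\text{for all }k\le n^2.\tag{12}$$

The posterior predictive conditional on $A_k$ is $r_k=q_kW_{k,n+1}/W_{k,n}$, viewed as a function of $x_{n+1}$. On the event (12), $\mathbb E_\nu|r_k/q_k-1|\le2/n$.

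The inequality $-\ln t\le(1-t)/\sqrt t$ on $(0,1]$ shows that $-\ln t\le\sqrt{\Lambda|1-t|}$ whenever $t\ge1/\Lambda$. So Cauchy–Schwarz gives
$$L(r_k)\le L(q_k)+\sqrt{2H/n}.\tag{13}$$

**Step 4: the sets $G_k$ are negligible.** On the event (12), the posterior mass of $\bigcup_kG_k$ is at most
$$\sum_k\frac{Z_n(G_k)}{Z_n(A_k)}\le2\sum_k\frac{Z_n(G_k)}{\pi(A_k)\prod_{i\le n}q_k(x_i)} .$$
By the definition of $G_k$ and (11), the right side has expectation at most $4e\sum_{k\ge1}(k^2+l)^{-1}$. This tends to zero, because $l\to\infty$ with $n$.

**Step 5: the posterior selects good cells.** Call each $A_k$, and each single label in $S$, a *cell*. Its *centre* is $q_k$ or $p_{kj}$, respectively. There are polynomially many cells.

For $q\in\mathcal Q$, write $-\ln q=-\ln b+\ln(b/q)$. The first term does not depend on $q$ and obeys the law of large numbers. The second is nonnegative, and its exponential has mean at most $H$. By Bernstein's inequality and a union bound, for every fixed $\varepsilon>0$, with probability tending to one, all centres satisfy $|\hat L-L|\le\varepsilon$.

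Choose $k_0$ with $L(q_{k_0})\le L_w+\varepsilon$. By (11) and (12), with probability tending to one,
$$Z_n\ge Z_n(A_{k_0})\ge e^{-n(L_w+3\varepsilon)}.$$
Cells whose centre has $L>L_w+5\varepsilon$ contribute at most $2e^{-n(L_w+4\varepsilon)}$ to $Z_n$. Labels with $k>n^2$ contribute at most $2^{-n^2}\prod_ib(x_i)$, which is $2^{-n^2}e^{O(n)}$ almost surely.

Together with Step 4, this shows that the cells whose centre has $L\le L_w+5\varepsilon$ carry posterior mass $1-\delta_n$, where $\delta_n\to0$ in probability. By (13) and the convexity of $L$, with probability tending to one,
$$CE(\rho_n^1)\le L_w+5\varepsilon+\sqrt{2H/n}+\delta_n\,\mathbb E_\nu\ln\Lambda .$$

Since $CE$ is bounded and $\varepsilon$ is arbitrary, $\mathbb E(CE(\rho_n^1)-L_w)_+\to0$. Part (a) and the identity $|t|=2t_+-t$ finish the proof. ∎

### A.4 Proof of Theorem 1

**(a)** Necessity is Theorem 2. Conversely, suppose that $\mathcal M_s$ is convex, so that $L_s=CE^\star$. Give mass $2^{-k}$ to the $k$-th term of a norm-dense sequence in $\mathcal M$.

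As in Step 5 above, with probability tending to one, the first $n^2$ terms all satisfy $|\hat L-L|\le\varepsilon$. Then $Z_n\ge2^{-k_0}e^{-cn(L_s+2\varepsilon)}$ for a fixed $k_0$. Those among the first $n^2$ terms with $L>L_s+4\varepsilon$ contribute at most $e^{-cn(L_s+3\varepsilon)}$. The later terms contribute at most $2^{-n^2}e^{O(n)}$.

So the posterior concentrates on $\{L\le L_s+4\varepsilon\}$. Convexity and boundedness of $L$ give $\mathbb E[CE(\rho_n^c)]\to CE^\star$.

**(b)** If $\mathcal M_w$ is convex, it equals $\mathcal K$, and Theorem 3(b) applies. Otherwise, take $\nu\in\mathcal K\setminus\mathcal M_w$. Then $L_w-CE^\star=\min_{q\in\mathcal M_w}KL(\nu,q)>0$, and Theorem 3(a) rules out every prior. ∎

### A.5 Proof of Corollary 1

By universality and dominated convergence, $p_f\in\mathcal M_s$ for every measurable $f$ with values in $[-B,B]$.

Given $f$ and $f'$, let $f_m(z)$ equal $f(z)$ when $\lfloor mz_1\rfloor$ is even, and $f'(z)$ otherwise. Then $p_{f_m}\to(p_f+p_{f'})/2$ weakly. Taking weak limits shows that $\mathcal M_w$ contains the midpoint of any two of its points. Being closed, it is convex.

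The family $\{g(\cdot|u):|u|\le B\}$ is compact in total variation. If it is not convex, the midpoint of some two members lies at positive distance from it. That midpoint, used for all $z$, defines an element of $\mathcal K$ at positive distance from every $p_f$. So $\mathcal M_s$ is not convex. Both claims now follow from Theorem 1. ∎

### A.6 Proof of Lemma 2

Let $\varphi$ be the standard normal density, take $B>\sup|f_0|$, and put $\tau=(|y|-B)_+$. By universality, $p_f(x)/\sup_\theta p_\theta(x)=\varphi(y-f(z))/\varphi(\tau)$ almost everywhere.

For $|u|\le B$, write $|y-u|=\tau+w$ with $w\ge0$. The derivative of $\varphi(y-u)/\varphi(\tau)$ in $u$ has modulus
$$(\tau+w)e^{-\tau w-w^2/2}\le\tau+e^{-1/2}.$$
For large $B$, we have $\mathbb E_\nu[(\tau+e^{-1/2})^2\mid z]\le1/2$ for all $z$. Hence
$$\mathbb V(\rho)\le\tfrac14\int\mathrm{Var}_\rho f(z)\,dz\le\tfrac14\,\mathbb E_\rho\|f-f_0\|^2 .$$

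Since $L(p_f)=L_s+\frac12\|f-f_0\|^2$, the bound (2) is at least $L_s+\frac14\mathbb E_\rho\|f-f_0\|^2$. Point masses show that its infimum is $L_s$. So every minimizing sequence has $\mathbb E_\rho\|f-f_0\|^2\to0$. It follows that $p_\rho\to p_{f_0}$ in total variation, and $CE(\rho)\to L_s$.

Finally, $\nu$ is the mixture of $p_{f_0+\xi}$ over $\xi\sim\mathcal N(0,\sigma^2-1)$. Conditioning on $|\xi|\le B-\sup|f_0|$ gives an element of $\mathcal K$. It dominates the unnormalized truncated mixture, which increases to $\nu$ as $B\to\infty$. By monotone convergence, $CE^\star\to\mathbb E_\nu[-\ln\nu]$. Therefore
$$L_s-CE^\star\to KL\big(\mathcal N(0,\sigma^2),\mathcal N(0,1)\big)=\tfrac12(\sigma^2-1-\ln\sigma^2).\qquad∎$$
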